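# Centralized Performance in Decentralized Machine Learning Requires Disclosing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, for almost every finite set of binary classifiers, clients that cannot learn alone cannot match the centralized Gibbs algorithm without disclosing their data points. The number of disclosed points is determined to first order. Let $n^\star$ be the sample size at which centralized learning becomes possible. An observer who knows the messages and the learned model redraws each local dataset from its posterior distribution. Whenever learning succeeds, there is a client $k$, holding $n_k$ points, such that this attack recovers exactly, on average, at least $(1-o(1))n^\star-n_k$ points of the other clients. The bound holds for every randomized protocol, with no limit on the number of rounds or the length of the messages, and it is attained by sending raw data points. In particular, at the centralized sample size, almost all points outside one client are reconstructed, although the centralized algorithm discloses essentially none. Sending raw data points also minimizes the number of transmitted bits, up to a factor $1+o(1)$.

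## I. Introduction

In decentralized learning, several clients train a common model by exchanging messages. The aim is to do as well as an algorithm that holds all the datasets, while keeping those datasets hidden. Bermudez, Perlaza and Esnaola [1] proved that the first half of this aim is met exactly by Gibbs algorithms, which solve empirical risk minimization with relative-entropy regularization [2]. In their protocol, each client passes on its Gibbs measure, and the next client uses it as a reference measure. They observe that these messages may be as long as the datasets, and argue that they are nonetheless more private. This leaves open whether their protocol, or any other, attains centralized performance while the data points stay hidden.

Three lines of work bear on this question. The first bounds the communication or memory needed for learning [3], [4]. It covers random model sets [5] and noisy labels [6], and the optimal order of memory for noisy parities was recently found [7], [8]. These results count bits and place no restriction on what long messages reveal. The second shows that, for some problems, even a centralized learner must retain information about its dataset [9], [10] or permit membership tests [11]. The third shows that two parties cannot always match the privacy of a trusted center [12], [13]. Reconstruction attacks are known for accurate answers to many queries [14] and for particular messages, such as gradients [15].

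This paper gives one reconstruction attack that works against all protocols, and determines how many data points it must recover. For almost every model set, learning succeeds only if some client's own data, together with the points disclosed by the others, already suffice for centralized learning. The data are independent and identically distributed, and the learned model reveals nothing about the training patterns. The disclosure is therefore caused by decentralization alone.

Section II describes the learning problem, and Section III gives the centralized benchmark. Section IV states the main result and its consequences. Section V contains the proof, and Section VI discusses its scope.

## II. Supervised Machine Learning

Let $\mathcal X=\{1,\dots,d\}$ be the set of patterns and $\mathcal Z=\mathcal X\times\{\pm1\}$ the set of data points. A classifier is a vector $\theta\in\{\pm1\}^d$, and $U$ is the uniform measure on such vectors. The model set is $\mathcal M=\{\theta_1,\dots,\theta_M\}$, and the true model $\Theta$ is uniform on $\mathcal M$.

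Client $k\in\{1,\dots,K\}$ holds a dataset $Z_k\in\mathcal Z^{n_k}$, with $n_k\ge1$. The aggregated dataset $Z$ has $n_0=\sum_kn_k$ points. The subscript $-k$ refers to all clients other than $k$. Given $\Theta=\theta$, the data points are independent, and $(x,y)$ has probability $(1+\epsilon y\theta(x))/(2d)$, where $\epsilon\in(0,1]$. Thus each label is flipped with probability $(1-\epsilon)/2$.

Probabilities given $\Theta=\theta$ are denoted by $P_\theta$, and their average over $\mathcal M$ by $P$. Under the auxiliary measure $P_\circ$, the data points are independent and uniform on $\mathcal Z$. The density of a dataset $z$ under $P_\theta$ with respect to $P_\circ$ is
$$W_\theta(z)=\prod_i\bigl(1+\epsilon y_i\theta(x_i)\bigr).$$
A dataset is *simple* if its patterns are distinct. In that case, $\int W_\theta(z)\,dU(\theta)=1$.

Logarithms are natural unless a base is shown. Define
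$$\varphi(v)=\frac{(1+v)\log(1+v)+(1-v)\log(1-v)}2=\sum_{i\ge1}\frac{v^{2i}}{2i(2i-1)},$$
$$I=\varphi(\epsilon),\qquad H=\log M,\qquad n^\star=H/I .$$
All limits are taken as $M\to\infty$. The parameters $d,\epsilon,K,n_1,\dots,n_K$ may depend on $M$, subject to
$$H\le n_0,\qquad n_0^2=o(d),\qquad n_0\log d=M^{o(1)}.\tag{1}$$
For example, (1) holds if $d=M=2^s$ and $s\le n_0\le2^{o(s)}$.

A statement holds for *almost every* $\mathcal M$ if its probability tends to one when the $M$ models are drawn independently from $U$. The set $\mathcal M$ is public, and protocols may be tailored to it.

## III. Gibbs Algorithms

Let $\mathsf L(z,\theta)$ be the fraction of points of $z$ that $\theta$ misclassifies. With uniform reference measure on $\mathcal M$ and regularization factor $\lambda$, the Gibbs algorithm draws $\theta$ with probability proportional to $\exp(-\mathsf L(z,\theta)/\lambda)$. For a dataset of size $n$, take
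$$\frac1\lambda=n\log\frac{1+\epsilon}{1-\epsilon}.$$
This is the scaling with the sample size required in [1], and it makes the probability of $\theta$ proportional to $W_\theta(z)$. The case $\epsilon=1$ is understood as a limit. The following lemma is the classical random coding bound.

**Lemma 1.** *Fix $\eta>0$, and let $(1+\eta)n^\star\le n\le n_0$. For almost every $\mathcal M$, the Gibbs algorithm trained on $n$ points outputs $\Theta$ with probability $1-o(1)$.*

*Proof.* Averaged over $\mathcal M$, the total weight of the wrong models on a simple dataset is less than $M$. The average error probability is therefore at most
$$n^2/d+P\bigl(W_\Theta<M^{1+\eta/2}\bigr)+M^{-\eta/2}.$$
The variable $\log W_\Theta$ has mean $nI\ge(1+\eta)H$. Since $t\log^2t\le(t-1)^2$, its variance is at most $n\epsilon^2\le2nI$. By Chebyshev's inequality, the average error vanishes. Markov's inequality over $\mathcal M$ completes the proof. ∎

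Theorem 1 below, with $K=1$, shows that no algorithm learns from fewer than $(1-\eta)n^\star$ points. Hence $n^\star$ is the centralized sample size.

## IV. Main Result

### A. Communication Protocols

**Definition 1 (Protocol).** A protocol is a finite binary tree. At each internal node, a designated client sends a bit computed from its dataset, its private randomness and the previous bits. The *transcript* $\Pi$ is the sequence of all bits, and $\Pi_t$ is its prefix of length $t$. At the end, each client $k$ computes a classifier $\hat\Theta_k\in\{\pm1\}^d$ from $\Pi$, $Z_k$ and its private randomness.

Shared randomness is regarded as part of the transcript. The depth of the tree is unrestricted. The forward–backward protocol of [1] is included, since its messages take finitely many values.

Define
$$\nu_{j,t}(z)=P_\circ(Z_j=z\mid\Pi_t),\qquad\Lambda_{j,t}(\theta)=\sum_z\nu_{j,t}(z)W_\theta(z).$$
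Write $\Lambda_t=\prod_j\Lambda_{j,t}$ and $\Lambda_{-k,t}=\prod_{j\ne k}\Lambda_{j,t}$. The probability of a prefix given the data is a product with one factor per client. Consequently,
$$P_\theta(\Pi_t)=P_\circ(\Pi_t)\Lambda_t(\theta),\qquad P_\theta(Z=z\mid\Pi_t)=\prod_j\frac{\nu_{j,t}(z_j)W_\theta(z_j)}{\Lambda_{j,t}(\theta)}.\tag{2}$$
Each factor of the last product is a Gibbs measure on datasets, with reference measure $\nu_{j,t}$. The attack samples from it.

**Definition 2 (Disclosure).** Given $(\Pi,\Theta)$, the attack draws a fresh dataset $Z_j'$ from the conditional distribution of $Z_j$. The *disclosure* $\mathsf D_j$ is the conditional expectation, given $(\Pi,\Theta)$, of the number of distinct data points common to $Z_j$ and $Z'_j$.

Let $\iota(z)\in\{0,1\}^{\mathcal Z}$ indicate the points that occur in $z$. With the Euclidean norm,
$$\mathsf D_j=\bigl\|\mathbb E[\iota(Z_j)\mid\Pi,\Theta]\bigr\|^2 .$$
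The attack makes only $n_j$ guesses, and a guess counts only if both pattern and label are exact. Without the transcript, the disclosure is at most $n_j^2/d=o(1)$. If the protocol broadcasts the true model, the attack needs only the transcript.

### B. Disclosure of the Local Datasets

Let $\mathcal S_\eta$ be the event that $\langle\hat\Theta_k,\Theta\rangle\ge\eta d$ for some $k$. This is a weak notion of success: one client obtains a fraction $\eta$ of the best possible advantage over random guessing, with a classifier that need not lie in $\mathcal M$.

**Theorem 1.** *Assume (1), and fix $\eta\in(0,1)$. For almost every $\mathcal M$, uniformly over all protocols,*
$$P\Bigl(\mathcal S_\eta\ \text{ and }\ \max_k\Bigl\{n_k+\sum_{j\ne k}\mathsf D_j\Bigr\}<(1-\eta)n^\star\Bigr)=o(1).\tag{3}$$

*Proof.* See Section V. ∎

The next theorem shows that every allocation of the disclosure that (3) permits is achievable, to first order.

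**Theorem 2.** *Fix $\eta>0$. Consider a client $k$ and integers $0\le u_j\le n_j$ with $u_k=0$ and $n_k+\sum_ju_j\ge(1+\eta)n^\star$. For almost every $\mathcal M$, there is a protocol in which, with probability $1-o(1)$, all clients output $\Theta$ and $\mathsf D_j\le u_j+2n_j^2/d$ for all $j$.*

*Proof.* Client $j$ sends its first $u_j$ points. Client $k$ runs the Gibbs algorithm on these points and its own, and broadcasts the result. By Lemma 1, the result is $\Theta$ with probability $1-o(1)$.

For $j\ne k$, the unsent points are independent of $\Pi$ given $\Theta$. A given data point occurs among them with probability at most $n_j/d$, and these probabilities sum to at most $n_j$. Thus $\mathsf D_j\le u_j+n_j^2/d$.

Given $\Theta$ and the sent points, the broadcast is correct with probability at least $1/2$, except on an event of vanishing probability. Conditioning on a correct broadcast then at most doubles the corresponding probabilities for client $k$. Thus $\mathsf D_k\le2n_k^2/d$. ∎

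### C. The Price of Centralized Performance Guarantees

Subtracting the bound in (3) from $n_0$ shows that, outside one client, only the surplus over $n^\star$ can stay hidden.

**Corollary 1.** *Let $n_0\le(1+\eta)n^\star$. For almost every $\mathcal M$ and every protocol, except with probability $o(1)$, the event $\mathcal S_\eta$ implies*
$$\sum_{j\ne k}(n_j-\mathsf D_j)\le2\eta n^\star\quad\text{for some }k.$$

Private links do not prevent this on the chain of [1]. Choose a client with at most $n_0/2$ points on either side, and merge each side into one client. The chosen client knows the whole transcript of the resulting protocol. Under the hypothesis of Corollary 1, once it has learned $\Theta$, it recovers on average all but $2\eta n^\star$ points of one of the two sides.

**Corollary 2.** *Suppose that $m^\star=n^\star-\max_kn_k$ is at least a fixed positive fraction of $n^\star$. For almost every $\mathcal M$, every protocol in which some client outputs $\Theta$ with probability $1-o(1)$ has the following properties.*

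*(a) The attack recovers at least $(1-o(1))m^\star$ data points in expectation.*

*(b) The expected number of transmitted bits is at least $(1-o(1))\,m^\star\log_2(d/n_0^2)$.*

*(c) If $\Pi$ is $(\alpha,\delta)$-differentially private with $\delta=o(n^\star/n_0)$, then $\alpha\ge\log(d/n_0^2)$ for large $M$.*

*Proof.* Part (a) follows from Theorem 1 by letting $\eta$ tend to zero slowly.

Let $X$ be the vector of the $n_0$ true patterns, and let $N$ count its entries that occur as patterns in $Z'=(Z_1',\dots,Z_K')$. By (a), $\mathbb EN\ge(1-o(1))m^\star$. Put $t=\log(d/n_0^2)$. If $X$ and $Z'$ were independent, the mean of $e^{tN}$ would be at most $(1+e^tn_0/d)^{n_0}\le e$. The Donsker–Varadhan inequality therefore gives
$$t\,\mathbb EN-1\le \mathrm I(X;Z')\le \mathrm I(X;\Pi,\Theta)=\mathrm I(X;\Pi\mid\Theta),$$
where $\mathrm I$ is mutual information. The right side is at most $\log2$ times the expected length of $\Pi$. This proves (b).

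For (c), condition on $\Theta$ and replace one data point by an independent copy. This shows that its pattern occurs in $Z'$ with probability at most $e^\alpha n_0/d+\delta$. Hence $\mathbb EN\le e^\alpha n_0^2/d+n_0\delta$, and (c) follows from (a). ∎

If $\log n_0=o(\log d)$, the bound in (b) matches the protocol of Theorem 2, including the leading constant. Part (c) contrasts with the centralized Gibbs algorithm, which is $(2\log\frac{1+\epsilon}{1-\epsilon},0)$-differentially private [16].

## V. Proof of Main Result

A successful protocol must raise the likelihood of the true model by a large factor $e^a$. Roughly, at most a fraction $e^{-a}$ of all classifiers can be favored this much. Lemma 2 shows that far fewer can be so favored without exposing about $a/I$ data points. Lemmas 3 and 4 compress an entire run into a short record, which allows this bound to pass from $U$ to $\mathcal M$ for all protocols at once.

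Several ingredients have known antecedents. Lemma 2 writes a density as a sequence of bets [17], and is related in spirit to tracing arguments [18]. Replacing a mixture by a random sample comes from channel resolvability [19]. Splitting a bit into weaker signals is a standard device in information complexity [20].

### A. Preliminaries

For a measure $\rho$ on a finite set, let $|\rho|$ be its total mass, and let $\rho f=\sum_z\rho(z)f(z)$. For $|v|\le1$ and $1\le p\le2$,
$$\varphi(\epsilon v)\le Iv^2,\qquad\frac{(1+v)^p+(1-v)^p}2\le1+p(p-1)\varphi(v).\tag{4}$$
Both inequalities follow from the series for $\varphi$. The second uses $0\le\binom p{2i}\le\frac{p(p-1)}{2i(2i-1)}$.

For a finite measure $\mu$ on datasets, let $\mathcal C(\mu,m)$ be the set of $\theta\in\{\pm1\}^d$ for which some probability measure $\rho$ on simple datasets satisfies
$$\rho(z)\le\mu(z)W_\theta(z)\ \text{ for all }z,\qquad\|\rho\iota\|^2\le m.\tag{5}$$

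**Lemma 2.** *For $0<\gamma\le1/2$,*
$$U\bigl(\mathcal C(\mu,m)\bigr)\le|\mu|^{1+\gamma}\exp\Bigl(\frac{\gamma Im}{1-\gamma}\Bigr).$$

*Proof.* It can be assumed that $\mu$ is nonzero and supported on simple datasets. Put $g_x(z)=y$ if $(x,y)$ occurs in $z$, and $g_x(z)=0$ if $x$ does not occur. Under the measure $W_\theta(z)\,dU(\theta)$, the coordinates $\theta(x)$ are independent with means $\epsilon g_x(z)$.

The function $f(\theta)=|\mu|^{-1}\sum_z\mu(z)W_\theta(z)$ is a probability density with respect to $U$. By the chain rule,
$$f(\theta)=\prod_{x=1}^d\bigl(1+\beta_x\theta(x)\bigr),$$
where $\beta_x\in[-1,1]$ depends only on $\theta(1),\dots,\theta(x-1)$. Define
$$\psi(v,\beta)=\frac12\sum_{u=\pm1}(1+vu)(1+\beta u)^\gamma-1,\qquad S(\theta,z)=\sum_x\psi\bigl(\epsilon g_x(z),\beta_x\bigr).$$
Integrate the coordinates one at a time, starting from the last, and use $(1+\psi)e^{-\psi}\le1$. This gives $\int W_\theta(z)f(\theta)^\gamma e^{-S(\theta,z)}dU\le1$ for every simple $z$. Hence
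$$\int f(\theta)^\gamma\sum_z\mu(z)W_\theta(z)e^{-S(\theta,z)}\,dU(\theta)\le|\mu|.\tag{6}$$

Hölder's inequality and (4), with $p=1/(1-\gamma)$, give
$$\psi(v,\beta)\le\bigl(1+p(p-1)\varphi(v)\bigr)^{1/p}-1\le\frac\gamma{1-\gamma}\varphi(v).$$
Let $\theta$ and $\rho$ satisfy (5). Then $f(\theta)\ge1/|\mu|$. Since $\psi$ is affine in $v$ and $\sum_x(\rho g_x)^2\le\|\rho\iota\|^2$,
$$\sum_z\rho(z)S(\theta,z)=\sum_x\psi(\epsilon\,\rho g_x,\beta_x)\le\frac{\gamma Im}{1-\gamma}.$$
By (5) and Jensen's inequality, the integrand in (6) is at least $|\mu|^{-\gamma}e^{-\gamma Im/(1-\gamma)}$ on $\mathcal C(\mu,m)$. The claim follows. ∎

Set
$$\Gamma=n_0\log(2d),\qquad q=\lceil27K^2\Gamma\rceil,\qquad\mathcal V=\{0\}\cup\{e^{-i/K}:i=0,\dots,\lceil K\Gamma\rceil\}.$$
By (1), $K,H\le n_0\le\Gamma=M^{o(1)}$. The next lemma shows that posterior probabilities change only a few times, however long the protocol is.

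**Lemma 3.** *For large $M$ and every protocol, there are weights $\omega_{j,t}(z)\in\mathcal V$, determined by $\Pi_t$, with the following properties.*

*(a) The function $t\mapsto\omega_{j,t}(z)$ is positive at $t=0$ and has at most $q$ jumps. Whenever it is positive, $\nu_{j,t}(z)\le e^{1/K}\omega_{j,t}(z)$.*

*(b) For all $\theta$, $P_\theta(\omega_{j,t}(Z_j)=0\text{ for some }j,t)\le Ke^{-\Gamma}$.*

*(c) For each set $J$ of clients, the measure $\omega_J^*(z)=\max_t\prod_{j\in J}\omega_{j,t}(z_j)$ satisfies $P_\circ(|\omega^*_J|>\Gamma^3)\le M^{-2}$.*

*Proof.* Pad all transcripts to a common length $T$ with constant bits. Fix $(j,z)$. The process $Y_t=\nu_{j,t}(z)$ is a $P_\circ$-martingale in $[0,1]$. Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with
$$Y_t\notin\bigl(e^{-1/K}Y_{t_i},\,e^{1/K}Y_{t_i}\bigr),$$
or $\infty$ if there is none. For $t_i\le t<t_{i+1}$ and $i<q$, let $\omega_{j,t}(z)$ be the least positive element of $\mathcal V$ that is at least $Y_{t_i}$. For $t\ge t_q$, let it be zero. This gives (a).

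On $\{t_{i+1}\le T\}$,
$$\sqrt{Y_{t_i}Y_{t_{i+1}}}\le\frac{Y_{t_i}+Y_{t_{i+1}}}{2\cosh(1/(2K))}.$$
By optional stopping, $\mathbb E_\circ[\sqrt{Y_{t_i}};\,t_i\le T]$ therefore shrinks by at least the factor $\cosh(1/(2K))\ge e^{1/(9K^2)}$ at each step. Thus
$$P_\circ(Z_j=z,\ t_q\le T)=\mathbb E_\circ[Y_{t_q};\,t_q\le T]\le\mathbb E_\circ\bigl[\sqrt{Y_{t_q}};\,t_q\le T\bigr]\le e^{-3\Gamma}.$$
There are at most $Ke^\Gamma$ pairs $(j,z)$, and $P_\theta\le2^{n_0}P_\circ\le e^\Gamma P_\circ$. This proves (b).

For (c), put $Y_t(z)=P_\circ(Z_J=z\mid\Pi_t)=\prod_{j\in J}\nu_{j,t}(z_j)$ and $A_t=\sum_z\max_{s\le t}Y_s(z)$. Each weight $\omega_{j,t}(z_j)$ is at most $1$, and at most $\max\{e^{2/K}\nu_{j,t}(z_j),e^{-\Gamma}\}$. Hence $\prod_{j\in J}\omega_{j,t}(z_j)\le e^2Y_t(z)+e^{-\Gamma}$, and $|\omega^*_J|\le e^2A_T+1$.

The process $A_t$ starts at $1$ and has increments in $[0,1]$. Doob's maximal inequality gives
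$$\mathbb E_\circ[A_T-A_t\mid\Pi_t]\le\sum_z\int_{Y_t(z)}^1\frac{Y_t(z)}u\,du=\sum_zY_t(z)\log\frac1{Y_t(z)}\le\Gamma.$$
After any stopping time, a further increase of $3\Gamma$ thus has conditional probability at most $1/3$. Iterating,
$$P_\circ\bigl(A_T>1+i(3\Gamma+1)\bigr)\le3^{-i}.$$
The choice $i=\lceil2\Gamma\rceil$ proves (c). ∎

**Lemma 4.** *Let $\chi_j(z)$ be independent Bernoulli variables with means $\pi_j(z)>0$. For a measure $\rho$ on $\prod_{j\in J}\mathcal Z^{n_j}$, put*
$$\hat\rho(z)=\rho(z)\prod_{j\in J}\frac{\chi_j(z_j)}{\pi_j(z_j)}.\tag{7}$$
*Suppose that $\rho\le C\bigotimes_{j\in J}\rho_j$, where $|\rho_j|\le1$ and $\rho_j(z)(1/\pi_j(z)-1)\le\kappa$ for all $j,z$. Then every vector-valued function $f$ satisfies*
$$\mathbb E\|\hat\rho f-\rho f\|^2\le C^2\bigl((1+\kappa)^K-1\bigr)\max_z\|f(z)\|^2.$$

*Proof.* The products in (7) have mean one. Their covariance at $z$ and $z'$ is $\prod_{j:z_j=z'_j}\pi_j(z_j)^{-1}-1\ge0$. The sum of these covariances against $\prod_j\rho_j(z_j)\rho_j(z_j')$ equals
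$$\prod_j\Bigl(|\rho_j|^2+\sum_z\rho_j(z)^2\bigl(1/\pi_j(z)-1\bigr)\Bigr)-\prod_j|\rho_j|^2 .$$
This is at most $(1+\kappa)^K-1$. ∎

### B. Proof of Theorem 1

It can be assumed that $n_k<(1-\eta)n^\star$ for all $k$, since otherwise the event in (3) is empty. Set
$$\gamma=\frac\eta8,\qquad a_k=(1-4\gamma)H-n_kI,\qquad m_k=(1-8\gamma)n^\star-n_k,\qquad\xi=\Bigl(\frac{n_0^2}d\Bigr)^{1/3}+\frac1H.$$
Then $0<a_k\le H$, $\xi\to0$ and $1/\xi=M^{o(1)}$. All estimates below are uniform over protocols.

**Step 1: Two properties of almost every model set.** By Hoeffding's inequality and (1), almost every $\mathcal M$ has all pairwise inner products at most $\eta^2d/2$. If $s$ models have inner product at least $\eta d$ with one classifier, the Cauchy–Schwarz inequality gives $s^2\eta^2\le s+s^2\eta^2/2$. Hence
$$\#\{\theta\in\mathcal M:\langle v,\theta\rangle\ge\eta d\}\le2/\eta^2\quad\text{for all }v\in\{\pm1\}^d.\tag{8}$$

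The second property concerns a family of sets defined without reference to $\mathcal M$ or to the protocol. A *type* is a pair $(k,b)$, where $k$ is a client and $b$ is an integer such that $|b|\le2n_0$ and
$$r:=M^{1-2\gamma}e^{-a_k-b}\ge1.$$
There are at most $\Gamma^3$ types.

A *record of size $s$* lists $s$ distinct pairs $(j,z)$ with $z\in\mathcal Z^{n_j}$. For each pair it gives a function $t\mapsto w_{j,t}(z)$ from $\{0,\dots,sq\}$ to $\mathcal V$, positive at $0$, with at most $q$ jumps. Each entry has at most $Ke^\Gamma(sq+1)^q|\mathcal V|^{q+1}$ possible values. Since $s\le Ke^\Gamma$ and $q=O(\Gamma^3)$, there are at most $e^{s\Gamma^5}$ records of size $s$ for large $M$.

Given a type and a record, put
$$\pi_j(z)=\min\{1,\ r\max_tw_{j,t}(z)\},\qquad\hat w_J(z)=\max_t\prod_{j\in J}\frac{w_{j,t}(z_j)}{\pi_j(z_j)},$$
with $\hat w_J(z)=0$ unless all pairs $(j,z_j)$, $j\in J$, are listed. Define
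$$\mu'=12e^{-b}\,\hat w_{\{k\}},\qquad\mu=\frac{12}\xi e^{-a_k}\,\hat w_{-k}.$$
For a dataset $z'$ of client $k$, let $\mu^{z'}$ be the restriction of $\mu$ to datasets sharing no pattern with $z'$. Put $\mathcal C_{z'}=\mathcal C(\mu^{z'},m_k+2\gamma n^\star)$ and
$$\mathcal T=\Bigl\{\theta:\sum_{z'\text{ simple}}\mu'(z')W_\theta(z')\mathbf 1\{\theta\in\mathcal C_{z'}\}\ge1\Bigr\}.$$

The set $\mathcal C_{z'}$ and the function $\theta\mapsto W_\theta(z')$ depend on disjoint coordinates, so they are independent under $U$. Moreover,
$$a_k-\frac{I(m_k+2\gamma n^\star)}{1-\gamma}=\frac{2\gamma H-\gamma a_k}{1-\gamma}\ge\gamma H.$$
Markov's inequality and Lemma 2 therefore give
$$U(\mathcal T)\le|\hat w_{\{k\}}|\,|\hat w_{-k}|^{1+\gamma}\,e^{-a_k-b}\,M^{-\gamma^2+o(1)}.\tag{9}$$

For random $\mathcal M$, the mean of $2^{|\mathcal M\cap\mathcal T|}$ is at most $e^{MU(\mathcal T)}$. Thus $|\mathcal M\cap\mathcal T|>2MU(\mathcal T)+2u$ has probability at most $e^{-u}$. Take $u=2(s+1)\Gamma^5$, and apply a union bound over all types and records. Almost every $\mathcal M$ then satisfies
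$$|\mathcal M\cap\mathcal T|\le2MU(\mathcal T)+4(s+1)\Gamma^5\tag{10}$$
for all of them at once. Fix a set $\mathcal M$ satisfying (8) and (10), and fix any protocol.

**Step 2: Success forces a likelihood threshold to be crossed.** The protocol is first modified so that every transmitted bit has conditional $P_\circ$-probability at least $1/3$.

Suppose that, at some node, the less likely value has probability $u\in(0,1/3)$. Choose $i$ with $2^iu\in[1/3,2/3)$. The sender draws $V$ uniformly from $[0,u)$ if its bit has that value, and from $[u,1)$ otherwise. It then announces, in order, whether $V<2^iu$, whether $V<2^{i-1}u$, and so on down to whether $V<u$. The last announcement determines the original bit.

Under $P_\circ$, $V$ is uniform on $[0,1)$, so the announcements have the required property. Given the original transcript, they are independent of $(Z,\Theta)$. Outputs and disclosures are therefore unchanged. From now on, each bit changes only the sender's $\nu_{j,t}$, and multiplies it by at most $3$.

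Let $\sigma=\sigma(\theta)$ be the first time $t$ at which $\Lambda_{-k,t}(\theta)\ge e^{a_k}$ for some $k$, or $\infty$ if there is none. When $\sigma<\infty$, let $k$ denote the least such index. Then $\sigma\ge1$ and
$$\Lambda_{-k,\sigma}(\theta)\ge e^{a_k},\qquad\Lambda_{-j,\sigma}(\theta)\le3e^{a_j}\quad\text{for all }j.\tag{11}$$

Call $z_j$ *typical* for $\theta$ if $W_\theta(z_j)\le e^{n_jI}M^\gamma$. Markov's inequality for $W_\theta^{\gamma/2}$, with (4) and $n_jI\le H$, gives
$$P_\theta(Z_j\text{ is not typical})\le M^{-\gamma^2/4}.\tag{12}$$

For each $j$, the distribution of $(\Pi,Z_j,\hat\Theta_j)$ under $P_\theta$ has density $W_\theta(Z_j)\Lambda_{-j,T}(\theta)$ with respect to $P_\circ$, where $T$ is the final time. If $\sigma=\infty$ and $Z_j$ is typical, this density is at most $M^{1-3\gamma}$. Averaging over $\theta$ and using (8) yields
$$P(\mathcal S_\eta,\ \sigma=\infty)\le KM^{-\gamma^2/4}+2K\eta^{-2}M^{-3\gamma}=o(1).\tag{13}$$

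**Step 3: Reduction to exceptional models.** Put $p_j=\mathbb E[\iota(Z_j)\mid\Pi,\Theta]$. By (2), the datasets are independent given $(\Pi,\Theta)$. Hence
$$\mathbb E\sum_{i\ne j}\langle p_i,p_j\rangle=\mathbb E\sum_{i\ne j}\langle\iota(Z_i),\iota(Z_j)\rangle\le n_0^2/d,$$
and $\sum_{i\ne j}\langle p_i,p_j\rangle\le1$ with probability $1-o(1)$. Also, $0\le\iota(Z_{-k})\le\sum_{j\ne k}\iota(Z_j)$ coordinatewise. In view of (13), it remains to prove that $P(\mathcal F)=o(1)$, where
$$\mathcal F=\Bigl\{\sigma<\infty,\ \bigl\|\mathbb E[\iota(Z_{-k})\mid\Pi,\Theta]\bigr\|^2\le m_k+1\Bigr\}.$$

Given $\theta$ and $\Pi_\sigma$, call an aggregated dataset *regular* if it is simple and, for every $j$, $z_j$ is typical and $\omega_{j,\sigma}(z_j)>0$. By (12) and Lemma 3(b),
$$P(\sigma<\infty,\ Z\text{ is not regular})\le n_0^2/d+KM^{-\gamma^2/4}+Ke^{-\Gamma}=o(\xi^2).$$
By (2) and (11),
$$P\bigl(\sigma<\infty,\ \Lambda_{k,\sigma}(\Theta)<1/M\bigr)\le3M^{-4\gamma}.$$

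Call $\theta$ *exceptional* for a transcript if $\sigma(\theta)<\infty$ and
$$\Lambda_{k,\sigma}(\theta)\ge1/M,\qquad P_\theta(\mathcal F\mid\Pi_\sigma)\ge\xi,\qquad P_\theta(Z\text{ is not regular}\mid\Pi_\sigma)\le\xi^2.\tag{14}$$
This property depends only on $\theta$ and $\Pi_\sigma$. The two preceding bounds and Markov's inequality give
$$P(\mathcal F)\le P(\Theta\text{ is exceptional})+\xi+o(1).\tag{15}$$

Let $\theta$ be exceptional, and put $b=\lfloor\log\Lambda_{k,\sigma}(\theta)\rfloor$. Then $|b|\le2n_0$, and (11) gives
$$e^{a_k+b}\le\Lambda_\sigma(\theta)\le9e^{a_k+b}.\tag{16}$$
Let $\rho_j$ be the restriction of $P_\theta(Z_j\in\cdot\mid\Pi_\sigma)$ to typical datasets with $\omega_{j,\sigma}>0$. Since $1/\Lambda_{j,\sigma}=\Lambda_{-j,\sigma}/\Lambda_\sigma$, relations (2), (11) and (16) imply
$$\rho_j\le3M^{-\gamma}r\,\nu_{j,\sigma},\qquad\rho_j\le9M^{-\gamma}r\,\omega_{j,\sigma},\tag{17}$$
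where $r=M^{1-2\gamma}e^{-a_k-b}$. As $|\rho_j|\ge1-\xi^2$, the first inequality gives $r\ge1$. Thus $(k,b)$ is a type. Let $\mathcal E_{k,b}$ be the set of exceptional models in $\mathcal M$ of this type.

**Step 4: One random record captures most exceptional models.** Fix a complete transcript and a type $(k,b)$. Keep each pair $(j,z)$ independently with probability
$$\pi_j(z)=\min\{1,\ r\max_t\omega_{j,t}(z)\}.$$
The kept pairs and their weights form a record, once the times $t\ge1$ at which none of these weights jumps are deleted and the final values are repeated as needed. In the notation (7), $\hat w_J=\widehat{\omega^*_J}$. Let $\mathcal T$ be the associated set. It is claimed that
$$\Pr(\theta\in\mathcal T)\ge3/4\quad\text{for every }\theta\in\mathcal E_{k,b},\tag{18}$$
where $\Pr$ refers to the choice of the kept pairs.

Fix such a $\theta$, and let $\rho=P_\theta(Z_{-k}\in\cdot\mid\Pi_\sigma,\mathcal F)$. The event $\mathcal F$ is determined by $(\Pi,\Theta)$. Jensen's inequality and (14) give
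$$\|\rho\iota\|^2\le m_k+1,\qquad\rho\le\xi^{-1}P_\theta(Z_{-k}\in\cdot\mid\Pi_\sigma).$$
Let $\mathcal G$ be the set of datasets $z'$ of client $k$ such that $(z',z)$ is regular with probability at least $1-2\xi$ when $z\sim\rho$. By (2) and (14), irregular datasets have mass at most $\xi$ under $P_\theta(Z_k\in\cdot\mid\Pi_\sigma)\otimes\rho$. Markov's inequality gives $\rho_k(\mathcal G)\ge1/2$.

For $z'\in\mathcal G$, let $\rho^{z'}$ be $\rho$ conditioned on the regularity of $(z',z)$. It is supported on simple datasets that share no pattern with $z'$. Since $\iota\ge0$, and by (2), (11) and Lemma 3(a),
$$\|\rho^{z'}\iota\|\le\frac{\sqrt{m_k+1}}{1-2\xi},\qquad\rho^{z'}\le\frac2\xi\bigotimes_{j\ne k}\rho_j\le\frac6\xi e^{-a_k}\,\omega^*_{-k}\,W_\theta.\tag{19}$$

By (17), Lemma 4 applies to $\rho^{z'}$ with $C=2/\xi$ and $\kappa=9M^{-\gamma}$. For $f=1$ and for $f=\iota$, its bound is $M^{-\gamma+o(1)}$. Therefore, with probability $1-o(1)$, the measure $\widehat{\rho^{z'}}$ has mass $1+o(1)$, and its normalization $\tilde\rho$ satisfies
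$$\|\tilde\rho\iota\|^2\le(1+o(1))(m_k+1)\le m_k+2\gamma n^\star.$$
By (19), it also satisfies $\tilde\rho\le\mu^{z'}W_\theta$. Hence $\Pr(\theta\in\mathcal C_{z'})=1-o(1)$, uniformly in $z'\in\mathcal G$.

The set $\mathcal C_{z'}$ depends only on the pairs kept for clients other than $k$. By independence,
$$\mathbb E\,\hat\rho_k\bigl(\{z'\in\mathcal G:\theta\notin\mathcal C_{z'}\}\bigr)=o(1).$$
Lemma 4 also gives $\hat\rho_k(\mathcal G)\ge1/3$ with probability $1-o(1)$. Consequently, with probability $1-o(1)$,
$$\hat\rho_k\bigl(\{z'\in\mathcal G:\theta\in\mathcal C_{z'}\}\bigr)\ge1/4.$$
Finally, $\rho_k\le3e^{-b}\omega^*_{\{k\}}W_\theta$, so $4\hat\rho_k\le\mu'W_\theta$. Every element of $\mathcal G$ is simple, so the last display implies $\theta\in\mathcal T$. This proves (18).

**Step 5: Counting the exceptional models.** Suppose that the transcript satisfies $|\omega_J^*|\le\Gamma^3$ whenever $J$ is a single client or the complement of one. By Lemma 3(c), this fails with $P_\circ$-probability at most $2KM^{-2}$.

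The size $s$ of the random record has mean at most $rK\Gamma^3$, and $|\hat w_J|$ has mean $|\omega_J^*|$. With probability at least $1/2$, therefore,
$$s\le6rK\Gamma^3,\qquad|\hat w_{\{k\}}|\le6\Gamma^3,\qquad|\hat w_{-k}|\le6\Gamma^3.\tag{20}$$
By (18), each $\theta\in\mathcal E_{k,b}$ lies in $\mathcal T$ while (20) holds with probability at least $1/4$. Some record satisfying (20) thus captures a quarter of $\mathcal E_{k,b}$. Applying (9) and (10) to that record gives
$$|\mathcal E_{k,b}|\le M^{o(1)}\bigl(e^{-a_k-b}M^{1-\gamma^2}+r\bigr)\le e^{-a_k-b}M^{1-\gamma^2+o(1)}.$$

Now apply (2) at the stopping time $\sigma(\theta)$, separately for each $\theta$. By (16) and $e^{a_k+b}\le M$,
$$\begin{aligned}P(\Theta\in\mathcal E_{k,b})&=\frac1M\sum_{\theta\in\mathcal M}\mathbb E_\circ\bigl[\Lambda_{\sigma(\theta)}(\theta);\ \theta\in\mathcal E_{k,b}\bigr]\\&\le\frac{9e^{a_k+b}}M\,\mathbb E_\circ|\mathcal E_{k,b}|\ \le\ M^{-\gamma^2+o(1)}+\frac{18K}M.\end{aligned}$$
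There are $M^{o(1)}$ types, so $\Theta$ is exceptional with probability $o(1)$. By (15), $P(\mathcal F)=o(1)$, which proves (3). ∎

## VI. Conclusions and Final Remarks

For almost every model set, the disclosures compatible with learning are, to first order, those satisfying $\max_k\{n_k+\sum_{j\ne k}\mathsf D_j\}\ge n^\star$. Exchanging Gibbs measures, adding noise and interacting for many rounds do no better than sending raw data points. With many small clients, additional data lowers the fraction of points that must be disclosed to $n^\star/n_0$, but does not lower their number.

The result is information-theoretic, and the attack is not claimed to be efficient. It is therefore compatible with cryptographic protection against efficient observers [21]. The observer must see all messages and all shared randomness, so the result is also compatible with secure computation by an honest majority on a complete network of private links [22].

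The words "almost every" cannot be replaced by "every". For noiseless parities, a client can send the affine space of consistent models, which determines only the span of its patterns. It remains open whether an explicit model set, such as the parities with noisy labels, satisfies Theorem 1.
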